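# The Cost of Solving Semi-Infinite Variational Inequality Problems: Pseudomonotonicity versus the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of the operator and of single constraints needed to solve a variational inequality in $R^n$ with convex constraints $h(x,t)\le 0$, $t\in[0,1]^p$. The operator is Lipschitz, $h$ is Lipschitz in $t$, a Slater condition holds, and the feasible set is bounded and contains a ball of radius $\rho$. For normalized data, checking one point to accuracy $\varepsilon$ takes $m=\lceil 1/(2\varepsilon)\rceil^p$ evaluations. If $p\ge2$ and the operator is pseudomonotone on a known convex set containing the feasible set, a randomized cutting plane method finds an $\varepsilon$-solution with $29m+\mathrm{poly}(n,\log(1/(\varepsilon\rho)))$ expected evaluations, and $(1/3-o(1))m$ are necessary. If one assumes only that the dual (Minty) problem is solvable, the cost is squared. Then $m^2\,\mathrm{poly}(n,\log(1/(\varepsilon\rho)))$ evaluations suffice, and $m^2/\mathrm{polylog}(1/\varepsilon)$ are necessary once $n$ exceeds a constant multiple of $\log(1/\varepsilon)$. The last bound holds for randomized algorithms, even with affine constraints and a unique solution.

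**AMS subject classification:** 90C33, 90C34, 90C60

**Key words:** Cutting plane methods, Minty condition, Oracle complexity, Semi-infinite variational inequalities

## 1. Introduction

Given a compact convex set $X\subset R^n$ and a continuous map $F$, the variational inequality $VI(X,F)$ asks for a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X. \tag{1}$$

Its dual, or Minty, problem asks for $x^*\in X$ with

$$F(x)^T(x-x^*)\ge0\quad\text{for all }x\in X. \tag{2}$$

The *Minty condition* says that (2) is solvable. Problem (1) is always solvable, every solution of (2) solves (1), and the two problems are equivalent when $F$ is pseudomonotone [9].

We are concerned with the semi-infinite case

$$X=\{x\in\Omega\mid h(x,t)\le0\text{ for all }t\in T\}, \tag{3}$$

where $\Omega$ is a known compact convex set, $(T,d)$ is a compact metric space, and $h$ is convex in $x$. No concavity in $t$ is assumed.

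Fang, Wu and Sun [4], building on [7], treated (2) as a convex feasibility problem and applied analytic center cuts. They obtained an iteration bound for pseudo-co-coercive maps and convergence for pseudomonotone plus maps. Iteration bounds polynomial in $n$ and $\log(1/\varepsilon)$ are now known for monotone maps [11] and, by a result of Anagnostides, Farina, Sandholm and Zhang [1], for Lipschitz maps under the Minty condition alone; see also [14]. As far as these bounds go, nothing essential is lost by replacing pseudomonotonicity with the Minty condition.

Such bounds charge one unit for separating a point from $X$. For the set (3), separation is a global maximization of $h(x,\cdot)$, which is expensive and can be done only approximately. In semi-infinite optimization the discretization error is studied in [15], and its trade-off with computing effort in [13]. There, and in the fixed sampling scheme of [17], the cost of searching $T$ is paid at every iteration. First-order methods for variational inequalities with semi-infinite constraints appear in [16].

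This paper counts every evaluation of $F$ and of a single constraint. For $T=[0,1]^p$ with $p$ fixed, and for Lipschitz data normalized as in Assumption 1, the results are shown below. Here $m=\lceil1/(2\varepsilon)\rceil^p$ is the cost of one feasibility check, $\rho$ is the radius of a ball in $X$, and "poly" is a polynomial in $n$ and $\log(1/(\varepsilon\rho))$. The lower bounds hold with $\rho=1/8$.

| Assumption | Sufficient | Necessary |
|---|---|---|
| $F$ pseudomonotone on $\Omega$, $p\ge2$ | $29m+\text{poly}$, in expectation | $(1/3-o(1))m$ |
| $F$ pseudomonotone on $X$ | $m\cdot\text{poly}$ | $(1/3-o(1))m$ |
| Minty condition | $m^2\cdot\text{poly}$ | $m^2/\text{polylog}(1/\varepsilon)$, if $n\ge C\log(1/\varepsilon)$ |

Thus, among algorithms whose cost is polynomial in $n$, the optimal exponent of $1/\varepsilon$ is $p$ under pseudomonotonicity and $2p$ under the Minty condition. If $F$ is only Hölder continuous of order $\nu$, the first exponent is unchanged and the second becomes $p(1+1/\nu)$.

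Two constructions carry the proofs. The first is a sequence of homothetic subproblems, arranged so that an average of relaxed points solves a pseudomonotone problem. For a convex objective such a statement would follow from Jensen's inequality, which is unavailable here. The second turns a hard fixed point problem into a problem with an exact Minty solution by adding one shallow constraint hidden in $T$.

The other ingredients are borrowed. Constraint sampling is due to Clarkson [3], and our analysis of it follows Gärtner and Welzl [5]. Dividing effort between coarse and fine levels is the principle of multilevel Monte Carlo methods [6]. Deep cuts at a displaced point are used in [1], which also obtains lower bounds by hiding a Minty solution. The hardness of fixed points comes from [2, 10].

Section 2 fixes the model and solves the dual problem over a set with a separation routine. Section 3 gives the algorithm for maps that are pseudomonotone on $\Omega$. Section 4 treats the Minty condition.

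## 2. Preliminaries

Norms are Euclidean unless marked, and $B(x,r)$ is a closed ball. The following is assumed throughout, with a fixed $\nu\in(0,1]$.

**ASSUMPTION 1**

(i) $\Omega$ has diameter at most 1. Each $h(\cdot,t)$ is continuous, convex and subdifferentiable on $\Omega$, and $|h(x,t)-h(x,t')|\le d(t,t')$.

(ii) Some $\hat x\in\Omega$ satisfies $h(\hat x,t)\le-1$ for all $t\in T$, and $X$ contains a ball of radius $\rho$.

(iii) $\|F(x)\|\le1$ and $\|F(x)-F(y)\|\le\|x-y\|^\nu$ for $x,y\in\Omega$.

The constants 1 fix the units of $x$, $h$, $d$ and $F$. Hölder dependence on $t$ is covered by a change of metric.

An algorithm knows $\Omega$, $(T,d)$, $\rho$ and $\nu$. An *operator call* at $x\in\Omega$ returns $F(x)$. A *constraint call* at $(x,t)\in\Omega\times T$ returns $h(x,t)$ and a subgradient determined by $(x,t)$. Only these calls are counted, and arithmetic is exact.

**DEFINITION 2** The map $F$ is pseudomonotone on $Z$ if, for $x,y\in Z$, the inequality $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge0$.

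**DEFINITION 3** As in [4], an $\varepsilon$-solution is a point $x\in X$ whose gap $g(x)=\max_{y\in X}F(x)^T(x-y)$ is at most $\varepsilon$.

We take $0<\varepsilon\le1/3$ and write $L=\ln(1/(\varepsilon\rho))$. Constants in $O(\cdot)$ may depend on $\nu$.

Let $T(r)$ be a smallest subset of $T$ that has a point within distance $r$ of every point of $T$, and let $m(r)=|T(r)|$. Let $P(r)$ be the largest number of points of $T$ with mutual distances at least $2r$. Then $P(r)\ge m(2r)$. By *the cube* we mean $T=[0,1]^p$ with $d(t,t')=\|t-t'\|_\infty$. For the cube,

$$P(r)\ge m(r)=\lceil1/(2r)\rceil^p. \tag{4}$$

Define the tightened sets

$$X_r=\{x\in\Omega\mid h(x,t)\le-r,\ t\in T\},\qquad X'_r=\{x\in\Omega\mid h(x,t)\le-r,\ t\in T(r)\}.$$

**PROPOSITION 4** *For $0<r\le1/2$ we have $X_r\subset X'_r\subset X$. Every point of $X$ is within distance $r$ of $X_r$, and $X_r$ contains a ball of radius $\rho/2$.*

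**Proof.** The inclusions follow from Assumption 1(i). The rest follows from $(1-r)X+r\hat x\subset X_r$. $\square$

A *cut* at $z$ is a nonzero vector $e$. It *retains* the half-space $\{y\mid e^T(y-z)\le0\}$. A *separation routine* for $Z$ either confirms that $z\in Z$ or, if $z\notin Z$, returns a cut at $z$ retaining $Z$. A subgradient of a violated constraint is such a cut, so one separation for $X'_r$ costs at most $m(r)$ constraint calls.

The volume estimate for the ellipsoid method [8], started from a unit ball containing $\Omega$, gives the following.

**PROPOSITION 5** *Let $0<\beta<1$ and $q(\beta)=\lfloor2n(n+1)\ln(1/\beta)\rfloor+1$. After $q(\beta)$ cuts at successive centers, no ball of radius $\beta$ in $\Omega$ has been retained by all the cuts.*

We shall also use an elementary fact, proved by contracting toward $z$. If a convex set $Z\subset\Omega$ contains a ball of radius $\rho_0$, then

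$$Z\cap B(z,\lambda)\text{ contains a ball of radius }\lambda\rho_0\qquad(z\in Z,\ 0<\lambda\le1). \tag{5}$$

Approximate solutions of (2) cannot be found efficiently under the Minty condition alone [1]. Pseudomonotonicity makes this possible.

**PROPOSITION 6** *Let $Z\subset\Omega$ be compact and convex and contain a ball of known radius $\rho_0$. Let $F$ be pseudomonotone on $Z$, and let $0<\zeta<1$. A deterministic procedure, using $O(n^4\ln^2(2/(\zeta\rho_0)))$ separations and operator calls, finds $z\in Z$ such that, for all $y\in Z$,*

$$F(y)^T(z-y)\le\zeta, \tag{6}$$

$$F(z)^T(z-y)\le2\zeta^{\nu/(1+\nu)}. \tag{7}$$

**Proof.** Put $\lambda=(\zeta/3)^{1/\nu}$ and $\beta=\lambda\rho_0/2$. We test a point $z\in Z$ by an inner run of the ellipsoid method. A center $v\notin Z$ is cut by the separation routine. At a center $v\in Z$, put $w=z+\lambda(v-z)$ and proceed as follows.

- If $F(w)=0$, accept $z$. Otherwise let $e=F(w)/\|F(w)\|$.
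- If $e^T(z-v)>\beta$, reject $z$ and return $e$. Otherwise make the cut $e$ at $v$.

If $q(\beta)$ cuts have been made, accept $z$.

We claim that an accepted point satisfies (6). Suppose that $F(y_0)^T(z-y_0)>\zeta$ for some $y_0\in Z$. For $y\in Z\cap B(y_0,\lambda)$ and $w\in Z\cap B(z,\lambda)$,

$$F(y)^T(w-y)>\zeta-\lambda^\nu-2\lambda\ge0.$$

Pseudomonotonicity gives $F(w)^T(w-y)>0$, and in particular $F(w)\ne0$. By (5) there is a ball $B(y_1,2\beta)\subset Z\cap B(y_0,\lambda)$. Hence $e^T(w-y)\ge\beta$ for $y\in B(y_1,\beta)$. When the test makes the cut $e$ at $v$, such $y$ satisfy

$$e^T(v-y)=e^T(w-y)-(1-\lambda)e^T(z-v)\ge0.$$

Every cut therefore retains $B(y_1,\beta)$. By Proposition 5 the test rejects $z$, which proves the claim.

Now perform an outer run of the ellipsoid method. Cut centers outside $Z$ by the separation routine, and test centers in $Z$. Stop at an accepted center. At a rejected center $z$, cut with the returned vector $e$.

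Let $z^*$ solve $VI(Z,F)$. At a rejection, $e^T(z-w)>\lambda\beta$, while $e^T(z^*-w)\le0$ by pseudomonotonicity. So every outer cut retains $Z\cap B(z^*,\lambda\beta)$. By (5), the outer run visits at most $q(\lambda\beta\rho_0)$ centers. This gives the stated count.

Finally, (6) at the point $z+\tau(y-z)$ yields $F(z)^T(z-y)\le\zeta/\tau+\tau^\nu$. Taking $\tau=\zeta^{1/(1+\nu)}$ gives (7). $\square$

**COROLLARY 7** *If $F$ is pseudomonotone on $X$, an $\varepsilon$-solution can be found deterministically with $O(n^4L^2)$ operator calls and $O(n^4L^2\,m(\varepsilon/2))$ constraint calls.*

**Proof.** Apply Proposition 6 to $Z=X'_{\varepsilon/2}$ with $\zeta=(\varepsilon/4)^{1+1/\nu}$. By (7) and Proposition 4, the output lies in $X$ and has gap at most $\varepsilon/2+\varepsilon/2$. $\square$

## 3. Multilevel cuts for finding a near-optimal solution

We now remove the polynomial factor multiplying the size of the net. The algorithm of this section assumes that $F$ is pseudomonotone on $\Omega$ and that

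$$m(r)\le Dr^{-a}+D_0\quad\text{for all }r>0,\qquad\text{where }a>1. \tag{8}$$

Its output is an average of $N=2^k$ points. Each point satisfies only the constraints of a coarse net and of a small working set. Averages over longer blocks of points are checked on finer nets, and the finest net is swept once.

Fix $\gamma\in(0,1)$ and set

$$\mu=4^{1/(a+1)}\in(1,2),\qquad C_a=\frac{2}{(2-\mu)^{a+1}},\qquad r=(1-\gamma)\varepsilon,\qquad\tilde h=h+r.$$

For an integer $k\ge1$, put $N=2^k$ and $\zeta=(\gamma\varepsilon/(3N^2))^{1+1/\nu}$. Let $Q\ge1$ be the bound of Proposition 6 for this $\zeta$ and for $\rho_0=\rho/(2N)$. Choose the least $k$ with

$$Q(\mu/2)^k\le\gamma. \tag{9}$$

For fixed $a$ and $\gamma$ we have $Q=O(n^4(k+L)^2)$. Hence $k$ exists, and $N$ and $Q$ are bounded by polynomials in $n$ and $L$. Finally, let

$$r_j=(2-\mu)\mu^jr,\qquad T_j=T(r_j)\quad(0\le j\le k),\qquad U=T_0\cup\dots\cup T_{k-1},$$

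and fix an ordering of $U\cup T_k$.

**Proposed Algorithm**

**step 0.** (sampling) Form $S\subset U$ by including each index independently with probability $\pi=\gamma/(NQ)$. Set $W_1=T_k\cup S$ and $i=1$.

**step 1.** (homothetic subproblem) Let

$$Y_i=\{y\in\Omega\mid\tilde h(y,t)\le0,\ t\in W_i\},\qquad Z_i=b_i+\theta_iY_i,$$

where $b_i=(y_1+\dots+y_{i-1})/N$ and $\theta_i=(N-i+1)/N$. Apply Proposition 6 to $Z_i$. Write its output as $z_i=b_i+\theta_iy_i$ with $y_i\in Y_i$.

**step 2.** (stopping criterion) If $i=N$, output $\bar x=z_N=(y_1+\dots+y_N)/N$.

**step 3.** (sweep) Find $j\in\{0,\dots,k-1\}$ such that $i$ is an odd multiple of $2^{k-j-1}$. Let $\bar y$ be the mean of the last $2^{k-j-1}$ points of $y_1,\dots,y_i$. Set

$$W_{i+1}=W_i\cup\{t\in T_j\mid\tilde h(\bar y,t)>0\}.$$

**step 4.** Replace $i$ by $i+1$ and return to step 1.

Since $X_r\subset Y_i$, the set $Z_i\subset\Omega$ contains a ball of radius $\rho/(2N)$. To separate $z$ from $Z_i$, form $y=(z-b_i)/\theta_i$. If $y\notin\Omega$, separate it from $\Omega$. Otherwise scan $W_i$ in the fixed order, *select* the first $t$ with $\tilde h(y,t)>0$, and return its subgradient. If there is none, then $z\in Z_i$.

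**LEMMA 8** *The output $\bar x$ belongs to $X$.*

**Proof.** For $0\le j\le k$, divide $y_1,\dots,y_N$ into consecutive blocks of length $2^{k-j}$. We show by downward induction on $j$ that the mean $y$ of each block satisfies

$$\tilde h(y,t)\le\mu^jr\quad\text{for all }t\in T. \tag{10}$$

For $j=k$ this holds because $T_k\subset W_i$ and $r_k\le\mu^kr$.

Let $j<k$, and let $y'$ and $y''$ be the means of the two halves of a block. Step 3 checks $y'$ on $T_j$ before the second half is computed. Given $t\in T$, choose $t'\in T_j$ with $d(t,t')\le r_j$.

If $\tilde h(y',t')\le0$, then $\tilde h(y',t)\le r_j$. Otherwise $t'$ is imposed throughout the second half, so that $\tilde h(y'',t')\le0$ and $\tilde h(y'',t)\le r_j$. In either case the other half obeys the induction hypothesis. By convexity,

$$\tilde h(y,t)\le\tfrac12(r_j+\mu^{j+1}r)=\mu^jr.$$

For $j=0$, (10) says that $h(\bar x,t)\le0$. $\square$

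The next lemma is the reason for the homotheties.

**LEMMA 9** *The output satisfies $g(\bar x)\le\varepsilon$.*

**Proof.** For $y\in Y_{i+1}\subset Y_i$,

$$b_{i+1}+\theta_{i+1}y=b_i+\theta_i\,\frac{y_i+(N-i)y}{N-i+1}\in Z_i.$$

Thus $Z_1\supset\dots\supset Z_N$, and $\bar x$ belongs to every $Z_i$. By (6),

$$F(\bar x)^T(z_i-\bar x)\le\zeta\qquad(1\le i\le N).$$

Put $c_i=F(\bar x)^Ty_i$. Since $z_i-\bar x=\frac1N\sum_{l>i}(y_i-y_l)$, we obtain

$$c_i\le\max_{l>i}c_l+N\zeta\qquad(i<N).$$

Downward induction gives $c_i\le c_N+(N-i)N\zeta$. Averaging over $i$,

$$F(\bar x)^T(\bar x-y_N)\le N^2\zeta\le\gamma\varepsilon/3. \tag{11}$$

For $y\in X_r$, the point $b_N+y/N$ belongs to $Z_N$. Hence (7) gives

$$F(\bar x)^T(y_N-y)\le2N\zeta^{\nu/(1+\nu)}\le2\gamma\varepsilon/3. \tag{12}$$

Adding (11) and (12), we have $F(\bar x)^T(\bar x-y)\le\gamma\varepsilon$ on $X_r$. Proposition 4 then yields $g(\bar x)\le\gamma\varepsilon+r=\varepsilon$. $\square$

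**LEMMA 10** *The set $V$ of indices found violated in step 3 satisfies $E|V|\le NQ/\pi$.*

**Proof.** Write $V(S)$ for this set in the run with sample $S$. Write $R(S)$ for the set of indices selected by the separation routine in that run. Then $|R(S)|\le NQ$. Also $V(S)\cap S=\emptyset$, because every $y_i$ satisfies the sampled constraints.

Let $t\in U$ and $S'\subset U\setminus\{t\}$, and suppose that $t\notin R(S'\cup\{t\})$. By induction on the calls, the runs with samples $S'$ and $S'\cup\{t\}$ receive the same separation answers and produce the same points, and their working sets differ at most by $t$. Indeed, the first violated index in the larger working set is never $t$, so it is also the first violated index in the smaller one. All the points $y_i$ satisfy constraint $t$, and therefore $t\notin V(S')$.

It follows that

$$\Pr\{t\in V(S)\}\le(1-\pi)\Pr\{t\in R(S\cup\{t\})\}=\frac{1-\pi}{\pi}\Pr\{t\in S\cap R(S)\}.$$

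Summing over $t\in U$ proves the lemma. $\square$

**THEOREM 11** *Suppose that Assumption 1 and (8) hold and that $F$ is pseudomonotone on $\Omega$. Let $C>C_a$. For sufficiently small $\gamma=\gamma(a,C)$, the proposed algorithm always returns an $\varepsilon$-solution. It makes $\mathrm{poly}(n,L)$ operator calls, and its expected number of constraint calls is at most*

$$C\,D\,\varepsilon^{-a}+\mathrm{poly}(n,L).$$

*The polynomials depend only on $a$, $\nu$, $C$ and $D_0$.*

**Proof.** Lemmas 8 and 9 give correctness, and there are at most $NQ$ operator calls. Put $M=C_aDr^{-a}$. Since $2\mu^{-a}=\mu/2$, (8) gives

$$2^j|T_j|\le M(1-\mu/2)(\mu/2)^j+2^jD_0. \tag{13}$$

For $j<k$, the net $T_j$ is swept $2^j$ times. So the total cost of step 3 is at most $M+ND_0$, and the same bound holds for $|U|$.

Step 1 costs at most $NQ(|T_k|+|S|+|V|)$ in total. By (9), (13) and Lemma 10,

$$NQ|T_k|\le\gamma M+NQD_0,\qquad NQ\,E|S|\le\gamma(M+ND_0),\qquad NQ\,E|V|\le(NQ)^3/\gamma.$$

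The expected number of constraint calls is therefore at most

$$(1+2\gamma)(1-\gamma)^{-a}C_aD\varepsilon^{-a}+(Q+2)ND_0+(NQ)^3/\gamma.$$

Choose $\gamma$ so that $(1+2\gamma)(1-\gamma)^{-a}C_a\le C$. $\square$

The classical bump argument of global optimization [12] gives a lower bound.

**PROPOSITION 12** *Let $\Omega$ be a ball of diameter 1, let $\rho\le1/4$, and put $A=\varepsilon/(1-2\varepsilon)$. Suppose that an algorithm finds an $\varepsilon$-solution with probability at least $2/3$ whenever $F$ is constant. Then it makes at least $P(A)/3$ expected constraint calls on some such instance.*

**Proof.** Take $\Omega=B(e_1/2,1/2)$ and $F=-e_1$, where $e_1$ is the first coordinate vector. Let $t_1,\dots,t_{P(A)}$ have mutual distances at least $2A$. Consider

$$h_0(x,t)=x_1-1,\qquad h_i(x,t)=x_1-1+x_1\max\{0,A-d(t,t_i)\}.$$

Assumption 1 holds with $\hat x=0$ and the ball $B(e_1/4,1/4)$. An $\varepsilon$-solution has $x_1\ge1-\varepsilon$ for $h_0$, and $x_1\le1/(1+A)<1-\varepsilon$ for $h_i$. Hence, for each $i$, the run on $h_0$ must query the set $\{t\mid d(t,t_i)<A\}$ with probability at least $1/3$. These sets are disjoint. $\square$

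**COROLLARY 13** *Let $T$ be the cube with $p\ge2$ fixed, and let $F$ be pseudomonotone on $\Omega$. Then $29\,m(\varepsilon)+\mathrm{poly}(n,L)$ expected calls suffice to find an $\varepsilon$-solution. In the worst case, $(1/3-o(1))\,m(\varepsilon)$ are necessary as $\varepsilon\to0$. The lower bound also holds for $p=1$.*

**Proof.** Condition (8) holds with $a=p$, any $D>2^{-p}$, and a suitable $D_0$. The function $\psi(s)=-\ln(2-\exp s)$ is convex on $[0,\ln2)$ and vanishes at 0. Moreover $\ln(C_a/2)=(\ln4)\psi(s)/s$ for $s=(\ln4)/(a+1)$. Thus $C_a$ decreases with $a$, and $C_p\le C_2<28.5$. Apply Theorem 11, Proposition 12 and (4). $\square$

## 4. Semi-infinite variational inequality problems under the Minty condition

Pseudomonotonicity passes to subsets of $X$, whereas the Minty condition need not. A solution of (2) gives only a $\delta$-approximate solution of the dual problem on $X'_\delta$. The method of [1] tolerates this error when $\delta$ is smaller than the depth of its cuts. We include the adaptation, and then show that the resulting exponent is optimal.

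**THEOREM 14** *Suppose that Assumption 1 and the Minty condition hold, and let $\delta=\frac12(\varepsilon/4)^{1+1/\nu}$. An $\varepsilon$-solution can be found deterministically with $O(n^4L^2)$ operator calls and $O(n^4L^2\,m(\delta))$ constraint calls.*

**Proof.** Let $x^*$ solve (2), and put $Z=X'_\delta$ and $\lambda=(\varepsilon/4)^{1/\nu}$. Run the ellipsoid method, cutting centers outside $Z$ by separation. At a center $z\in Z$, stop if $F(z)=0$.

Otherwise use an inner run of at most $q(\varepsilon\rho/8)$ cuts to look for $v\in Z$ with

$$F(z)^T(z-v)>\varepsilon/2. \tag{14}$$

Inner centers outside $Z$ are cut by separation. Those in $Z$ that fail (14) are cut with $F(z)$. If some $y_0\in Z$ has $F(z)^T(z-y_0)>3\varepsilon/4$, these cuts retain $Z\cap B(y_0,\varepsilon/4)$, and the search succeeds by (5) and Proposition 5. So if the search fails, then $g(z)\le3\varepsilon/4+\delta\le\varepsilon$, and we output $z$.

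If it succeeds, put $w=z+\lambda(v-z)\in X$. Then

$$F(w)^T(z-w)>\lambda(\varepsilon/2-\lambda^\nu)=2\delta,\qquad F(w)^T(x^*-w)\le0.$$

Make the cut $F(w)$ at $z$. It retains $B(x^*,2\delta)$. By Proposition 4 and (5), the set $Z\cap B(x^*,2\delta)$ contains a ball of radius $\delta\rho/2$. Hence the outer run visits at most $q(\delta\rho/2)$ centers. $\square$

For the lower bound we use Babichenko's extension [2] to randomized algorithms of the fixed point lower bound in [10]. We state it on $[-1,1]^K$ instead of $[0,1]^K$.

**THEOREM 15** ([2]) *There are absolute constants $\Lambda\ge1$, $c_0\in(0,1)$ and $K_0$ with the following property for $K\ge K_0$. No randomized algorithm making fewer than $2^{c_0K}$ evaluations can find, with probability at least $1/2$ for every $f:[-1,1]^K\to[-1,1]^K$ that is $\Lambda$-Lipschitz in the maximum norm, a point $\xi$ with $\|f(\xi)-\xi\|_\infty\le c_0$.*

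Fix such a map $f$, and assume that

$$\varepsilon\le\frac{c_0^2}{256\,\Lambda K^{3/2}}. \tag{15}$$

Define

$$b=8\varepsilon/c_0,\qquad\ell=(4\Lambda b\sqrt K)^{1/\nu},\qquad A=32\,bK\ell=C_\nu'K^{1+1/(2\nu)}\varepsilon^{1+1/\nu}, \tag{16}$$

where $C_\nu'$ depends only on $\nu$. Condition (15) reads $4\Lambda bK^{3/2}\le c_0/8$. It implies

$$b\sqrt K\le1/32,\qquad K\ell\le c_0/8,\qquad A\le1. \tag{17}$$

We first compress the fixed point problem to the scale $\ell$. Let $\Pi$ denote coordinatewise clipping to $[-1,1]^K$, and set

$$\Phi(\xi)=\Pi\big(\xi-f(\Pi\xi)\big),\qquad G(u)=b\,\Phi(u/\ell)\qquad(\xi,u\in R^K).$$

**LEMMA 16** *For all $u,u'\in R^K$:*

*(i) $\|G(u)\|\le b\sqrt K$ and $\|G(u)-G(u')\|\le\frac12\|u-u'\|^\nu$.*

*(ii) $G(u)^Tu\ge-A/32$.*

*(iii) If $G(u)^Tu+\frac14\|G(u)\|\le\varepsilon$, then $\bar\xi=\Pi(u/\ell)$ satisfies $\|f(\bar\xi)-\bar\xi\|_\infty\le c_0$.*

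**Proof.** We have $\|\Phi(\xi)\|_\infty\le1$ and

$$\|\Phi(\xi)-\Phi(\xi')\|_\infty\le\min\{2,(1+\Lambda)\|\xi-\xi'\|\}\le2\Lambda\|\xi-\xi'\|^\nu.$$

Part (i) follows from the choice of $\ell$.

If $|\xi_i|\ge1$, then $\Phi_i(\xi)\xi_i\ge0$. Otherwise $\Phi_i(\xi)\xi_i\ge-1$. Thus $G(u)^Tu\ge-bK\ell$, which is (ii).

For (iii), put $\xi=u/\ell$. By (ii) and (17),

$$\|\Phi(\xi)\|_\infty\le4\varepsilon/b+4K\ell\le c_0<1.$$

The outer clipping in $\Phi$ is therefore inactive, and $\|\xi-f(\Pi\xi)\|_\infty\le c_0$. Since $\Pi$ is nonexpansive and fixes $f(\Pi\xi)$, the assertion follows. $\square$

By (ii), the origin is an approximate Minty solution for $G$. We now obtain an exact one by adding variables and a hidden constraint.

Let $n\ge2K+1$ and $K'=n-K-1$. Write $x=(u,v,s)\in R^K\times R^{K'}\times R$, and take

$$\Omega=\{(u,v,s)\mid\|u\|\le\tfrac14,\ \|v\|\le\tfrac14,\ 0\le s\le\tfrac12\}. \tag{18}$$

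For a unit vector $\omega\in R^{K'}$ and an index $t^*\in T$, define

$$\varphi(v)=1-4\omega^Tv\in[0,2],\qquad\chi(v)=\min\{1,2\varphi(v)\},$$

$$h(x,t)=\tfrac12\varphi(v)\max\{0,A-d(t,t^*)\}-4s, \tag{19}$$

$$F(x)=\big(\chi(v)G(u)+(1-\chi(v))\,bu,\ \ 0,\ \ \tfrac12\big). \tag{20}$$

The function $h$ is affine in $x$, and a constraint call returns its gradient.

**LEMMA 17** *The data (18)–(20) satisfy Assumption 1 with $\rho=1/8$. The point $x^*=(0,\omega/4,0)$ is the unique solution of both (1) and (2).*

**Proof.** The diameter of $\Omega$ is $\sqrt3/2$, and $h$ is 1-Lipschitz in $t$ because $0\le\varphi\le2$. The feasible set is

$$X=\{(u,v,s)\in\Omega\mid s\ge A\varphi(v)/8\}. \tag{21}$$

Since $A\le1$, it contains $B((0,0,3/8),1/8)$, and we may take $\hat x=(0,0,1/2)$.

Lemma 16(i) and (17) give $\|F\|\le1$. The function $\chi$ is 8-Lipschitz, and $\|G(u)-bu\|\le\frac54b\sqrt K$ on $\Omega$. Hence

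$$\|F(x)-F(x')\|\le\tfrac12\|u-u'\|^\nu+10b\sqrt K\,\|v-v'\|\le\|x-x'\|^\nu.$$

For $x\in X$, Lemma 16(ii), (21) and the inequality $\chi\le2\varphi$ give

$$\begin{aligned}F(x)^T(x-x^*)&=\chi(v)G(u)^Tu+(1-\chi(v))b\|u\|^2+s/2\\&\ge-2\varphi(v)\frac{A}{32}+\frac{A\varphi(v)}{16}=0.\end{aligned}$$

So $x^*$ solves (2), and therefore (1).

Conversely, let $(u,v,s)$ solve (1). Comparison with $(u,\omega/4,0)\in X$ gives $s=0$. Then $\varphi(v)=0$ by (21), so $v=\omega/4$ and $\chi(v)=0$. Comparison with $x^*$ now gives $b\|u\|^2\le0$. $\square$

**THEOREM 18** *There are absolute constants $c>0$ and $K_1$ such that the following holds for every compact metric space $T$ and every $\nu\in(0,1]$. Let $K\ge K_1$ and $n\ge2K+1$. Let $\varepsilon$ satisfy (15), and let $A$ and $\Omega$ be given by (16) and (18). Consider the instances that satisfy Assumption 1 with $\rho=1/8$, have $h$ affine in $x$, and have the same unique solution for (1) and (2).*

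*Suppose that a randomized algorithm finds an $\varepsilon$-solution of each such instance with probability at least $2/3$, using at most $Q_F$ operator calls and $Q_h$ constraint calls. Then*

$$Q_F\ge2^{cK}\qquad\text{or}\qquad Q_h\ge P(A)/12.$$

**Proof.** Put $c=\min\{c_0,1/8\}$. Choose $K_1\ge K_0$ so that $(2^{K/8}+1)\exp(-K/8)\le1/12$ for $K\ge K_1$. Suppose that both asserted inequalities fail. We construct an algorithm contradicting Theorem 15.

Given $f$, run the algorithm with the *reference answers*

$$F_0(x)=(G(u),0,\tfrac12),\qquad h_0(x,t)=-4s,$$

and abort if it tries to exceed either budget. Each operator call costs one evaluation of $f$, and constraint calls cost none. If the run outputs $(u,v,s)\in\Omega$, return $\Pi(u/\ell)$.

To analyze this procedure, choose $\omega$ uniformly from $\{\pm1/\sqrt{K'}\}^{K'}$. Independently, choose $t^*$ uniformly from $P(A)$ points with mutual distances at least $2A$. Compare the reference run with the run on (19)–(20) that uses the same internal random choices. The reference run is independent of $(\omega,t^*)$.

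For a fixed $v$ with $\|v\|\le1/4$, Hoeffding's inequality gives

$$\Pr\{\chi(v)\ne1\}=\Pr\{4\omega^Tv>\tfrac12\}\le\exp(-K'/8)\le\exp(-K/8).$$

For a fixed $t$, we have $\Pr\{d(t,t^*)<A\}\le1/P(A)$. Let $\mathcal E$ be the event that, in the reference run, $\chi=1$ at every operator call and at the output (if there is one in $\Omega$), and $d(t,t^*)\ge A$ at every constraint call. Then

$$\Pr(\mathcal E)\ge1-(Q_F+1)\exp(-K/8)-Q_h/P(A)\ge5/6.$$

On $\mathcal E$ the true answers equal the reference answers, so the two runs coincide. By Lemma 17, the true run succeeds with probability at least $2/3$. Hence, with probability at least $1/2$, the reference run outputs an $\varepsilon$-solution $(u,v,s)$ of the true instance with $\chi(v)=1$.

For such an output, $(u',v,s)\in X$ whenever $\|u'\|\le1/4$. Consequently,

$$G(u)^Tu+\tfrac14\|G(u)\|=\max_{\|u'\|\le1/4}G(u)^T(u-u')\le\varepsilon.$$

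By Lemma 16(iii), the returned point is a $c_0$-approximate fixed point of $f$. This happens with probability at least $1/2$ for every $f$, after fewer than $2^{c_0K}$ evaluations, contrary to Theorem 15. $\square$

**COROLLARY 19** *Let $T$ be the cube, with $p\ge1$ and $\nu$ fixed. Under Assumption 1 and the Minty condition,*

$$O\big(n^4L^2\,\varepsilon^{-p(1+1/\nu)}\big)$$

*calls suffice to find an $\varepsilon$-solution. Conversely, there are $c',C'>0$, depending only on $p$ and $\nu$, such that the following holds for small $\varepsilon$, $n\ge C'\ln(1/\varepsilon)$ and $\rho=1/8$. Every algorithm for this class with success probability at least $2/3$ needs, in the worst case, a total of at least*

$$c'\,\varepsilon^{-p(1+1/\nu)}\big(\ln(1/\varepsilon)\big)^{-p(1+1/(2\nu))}$$

*calls.*

**Proof.** The upper bound follows from Theorem 14 and (4). For the lower bound, take $K=\lceil c^{-1}p(1+1/\nu)\log_2(1/\varepsilon)\rceil$ in Theorem 18. For small $\varepsilon$, both $K\ge K_1$ and (15) hold. We have $2^{cK}\ge\varepsilon^{-p(1+1/\nu)}$ and $P(A)\ge(2A)^{-p}$, so the result follows from (16). $\square$

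By Markov's inequality, the lower bound also applies, with a smaller constant, to the expected cost of an algorithm that is always correct.

## 5. Final remarks

In [4], pseudomonotonicity is introduced to make (1) and (2) equivalent and so obtain a convex feasibility problem. The instances of Theorem 18 have this equivalence. For Lipschitz maps they nevertheless require $T$ to be searched at resolution about $\varepsilon^2$, unless exponentially many operator calls are made. For pseudomonotone maps, resolution of order $\varepsilon$ is enough. The equivalence of the two problems on $X$ therefore does not determine the cost of the semi-infinite problem.

Three questions are left open.

1. The bounded number of feasibility checks in Theorem 11 uses randomization, the condition $a>1$, and pseudomonotonicity on all of $\Omega$. Without these we prove only the bound of Corollary 7.
2. Corollary 19 leaves polynomial factors in $n$ and $\log(1/\varepsilon)$ between its two bounds.
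3. The lower bound in that corollary lets $n$ grow like $\log(1/\varepsilon)$. We have not determined the exponent under the Minty condition in a fixed dimension.
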